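\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\mD}{{\bm{D}}}
\newcommand{\mH}{{\bm{H}}}
\newcommand{\mI}{{\bm{I}}}
\newcommand{\mL}{{\bm{L}}}
\newcommand{\mQ}{{\bm{Q}}}
\newcommand{\mS}{{\bm{S}}}
\newcommand{\mV}{{\bm{V}}}

\title{A One-Step Analysis of Variance Reduced\\ Distributed Methods with Matrix Stepsizes}
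\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The det-MARINA and det-DASHA algorithms of Li, Karagulyan and Richt\'arik
combine gradient compression, variance reduction and a matrix stepsize.
Their nonconvex convergence was established with Lyapunov functions, which in
the case of det-DASHA have to balance two coupled error recursions. In this
paper, we prove both guarantees by examining a single step, the one taken from
the randomly selected output. The estimation error starts at zero, so its mean
square cannot decrease during that step, and this gives a linear inequality that
bounds it. For det-DASHA, we also show that the errors of different clients are
uncorrelated, which eliminates one of the two recursions. The proofs use no
Lyapunov function and give the original bounds under weaker stepsize conditions.
\end{abstract}

\section{Introduction}

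Consider the problem
\begin{equation*}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation*}
where the smooth, possibly nonconvex function $f_i$ is known only to client $i$.
The clients send compressed messages to a server, which maintains an estimate
$g^k$ of $\nabla f(x^k)$. The iterates move according to
$x^{k+1}=x^k-\mD g^k$, with a positive definite matrix $\mD$ as the stepsize.

Li, Karagulyan and Richt\'arik \cite{LKR} designed two methods of this form,
det-MARINA and det-DASHA. Their main results, Theorems 1 and 2 of \cite{LKR},
state that for suitable $\mD$ a point $\tilde x^K$ drawn uniformly from
$x^0,\dots,x^{K-1}$ satisfies
\begin{equation}\label{eq:goal}
\E\norm{\nabla f(\tilde x^K)}^2_{\mD/\det(\mD)^{1/d}}
\le\frac{2\left(f(x^0)-f^\star\right)}{\det(\mD)^{1/d}\,K}.
\end{equation}
Here $f^\star$ is a lower bound on $f$, and $\norm{u}_\mQ^2:=u^\top\mQ u$ for a
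symmetric matrix $\mQ$.

\subsection{Contributions}

We give a short, self-contained proof of \eqref{eq:goal} for both methods. For
det-MARINA, it covers every stepsize admitted in \cite{LKR}
(Theorem~\ref{thm:marina}). For det-DASHA, the compression term in our stepsize
condition is smaller than the original one by a factor of at least twice the
condition number of $\mD$ (Theorem~\ref{thm:dasha}). The latter comparison is
made after correcting a misprinted sign, see Remark~\ref{rem:sign}.

Table~\ref{tab:compare} shows what is removed. For det-MARINA, we keep the two
elementary expansions of a square found in the shortest scalar proofs, and
dispense with the Lyapunov argument built on top of them. For det-DASHA the
saving is larger, since the recursion for the server's error disappears as well.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Estimator & Proof & Error recursions & Lyapunov function & Weights to find\\
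\midrule
PAGE/MARINA & \cite{LKR,LiNote,Lodhi} & one & two terms & one\\
            & this paper & one & none & none\\
\midrule
DASHA & \cite{LKR,SPB} & two, coupled & three terms & two\\
      & this paper & one & none & none\\
\bottomrule
\end{tabular}
\caption{Ingredients of the convergence proofs.}
\label{tab:compare}
\end{table}

\section{Background and motivation}

\subsection{Matrix stepsizes and variance reduction}

Smoothness matrices were used to improve compressed methods in \cite{SHR}, and
det-CGD \cite{detCGD} paired them with matrix stepsizes. In the distributed
setting, the guarantee for det-CGD contains a term that does not vanish with $K$.
The methods of \cite{LKR} remove it by adopting the estimators of MARINA
\cite{MARINA} and DASHA \cite{DASHA}.

\subsection{Lyapunov analyses}

The analysis of det-MARINA descends from that of PAGE \cite{PAGE}. The shortest
versions of this argument that we know are due to Z.~Li \cite{LiNote} and Lodhi
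\cite{Lodhi}. They prove a descent inequality and a recursion for the error
$e^k:=g^k-\nabla f(x^k)$. Then they find a weighted sum of $f(x^k)$ and
$\norm{e^k}^2$ that decreases in expectation, and telescope it. Our formulas
\eqref{eq:descent} and \eqref{eq:marina-error} contain matrix forms of their two
one-step calculations, which we do not claim as new.

For DASHA, the server's error is driven by the errors of the individual clients.
The proofs in \cite{DASHA,LKR} therefore track both, as does the unified theory
of Shestakov, Parfenov and Beznosikov \cite{SPB}.

\subsection{One step from the output}

Let $t$ be the index of the output. The lists $e^0,\dots,e^{K-1}$ and
$e^1,\dots,e^K$ differ only in that $e^0=0$ is replaced by $e^K$. Hence
\begin{equation*}
\E\norm{e^t}_\mD^2\le\E\norm{e^{t+1}}_\mD^2 .
\end{equation*}
Each step contracts the error and adds noise. The inequality says that, at time
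$t$, the contraction removes no more than the noise adds. This is all that we
need to know about the evolution of the error.

The device has close relatives. Random outputs were used by Ghadimi and Lan
\cite{GL}, and Lei et al.\ \cite{SCSG} evaluate one-step inequalities at a
geometrically distributed time. Averaging over $t$ is the same as summing over
the iterations, and bounds on summed errors appear in the analysis of SARAH
\cite{SARAH} and in the framework of Driggs, Liang and Sch\"onlieb \cite{DLS}.
Our second ingredient, the orthogonality of the clients' errors, has to our
knowledge not been used for DASHA before.

\subsection{Organization of the paper}

Section~\ref{sec:framework} lists the assumptions. Sections~\ref{sec:marina}
and~\ref{sec:dasha} state the two theorems, Section~\ref{sec:complexity} derives
iteration complexities, and Section~\ref{sec:future} raises some questions. All
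proofs are in the appendix, and none of them relies on a cited result.

\section{Mathematical framework}\label{sec:framework}

We work in the setting of \cite{LKR}. The matrices $\mD,\mL,\mL_1,\dots,\mL_n$
are symmetric positive definite, and $x^0$ is deterministic.

\begin{assumption}[Lower bound]\label{as:lower}
The function $f$ is bounded below by $f^\star\in\R$. We write
$\Delta_0:=f(x^0)-f^\star$.
\end{assumption}

\begin{assumption}[Matrix Lipschitz gradients]\label{as:lip}
The functions $f_i$ are differentiable and, for all $x,y\in\R^d$ and all $i$,
\begin{equation*}
\norm{\nabla f_i(x)-\nabla f_i(y)}_{\mL_i^{-1}}\le\norm{x-y}_{\mL_i},\qquad
\norm{\nabla f(x)-\nabla f(y)}_{\mL^{-1}}\le\norm{x-y}_{\mL}.
\end{equation*}
\end{assumption}

At iteration $k$, client $i$ compresses a vector by multiplying it by a sketch
$\mS_i^k$. The sketches are independent copies of a random matrix $\mS$ with
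finite second moments and $\E\mS=\mI$. Define
\begin{equation*}
\mV:=\E[\mS^\top\mD\mS]-\mD,\qquad
\Lambda_\mD:=\lmax(\mV),\qquad
\mH:=\frac{\Lambda_\mD}{n}\sum_{i=1}^n\lmax(\mL_i)\,\mL_i .
\end{equation*}
Thus, for every fixed $u\in\R^d$,
\begin{equation}\label{eq:sketch}
\E[(\mS-\mI)u]=0,\qquad \E\norm{(\mS-\mI)u}_\mD^2=\norm{u}_\mV^2 .
\end{equation}
In particular, $\mV$ and $\mH$ are positive semidefinite.

\section{MARINA-based variance reduction}\label{sec:marina}

Algorithm~\ref{alg:marina} is det-MARINA, written in terms of the server's
estimate. The coins, the sketches and the output index are mutually independent.

\begin{algorithm}[h]
\caption{det-MARINA \cite{LKR}}\label{alg:marina}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $\mD$, $p\in(0,1]$, $K\ge1$; set $g^0=\nabla f(x^0)$
\FOR{$k=0,\dots,K-1$}
\STATE $x^{k+1}=x^k-\mD g^k$; draw $c_k\sim\mathrm{Bernoulli}(p)$
\STATE $g^{k+1}=\begin{cases}
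\nabla f(x^{k+1}) & \text{if } c_k=1,\\
g^k+\frac1n\sum_{i=1}^n\mS_i^k\big(\nabla f_i(x^{k+1})-\nabla f_i(x^k)\big) & \text{if } c_k=0
\end{cases}$
\ENDFOR
\STATE \textbf{Return:} $\tilde x^K=x^t$, with $t$ uniform on $\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantees}

\begin{theorem}\label{thm:marina}
Under Assumptions~\ref{as:lower} and~\ref{as:lip}, the output of det-MARINA
satisfies \eqref{eq:goal} whenever
\begin{equation}\label{eq:marina-cond}
\mD^{-1}\succeq\mL+\frac{1-p}{np}\,\mH .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:R}
Theorem 1 of \cite{LKR} asserts \eqref{eq:goal} under the condition
\begin{equation*}
\mD^{-1}\succeq\Big(\frac{(1-p)R}{np}+1\Big)\mL,\qquad
R:=\frac{\Lambda_\mD}{n}\sum_{i=1}^n\lmax(\mL_i)\,
\lmax\big(\mL^{-1/2}\mL_i\mL^{-1/2}\big).
\end{equation*}
Since $\mL_i\preceq\lmax(\mL^{-1/2}\mL_i\mL^{-1/2})\,\mL$, we have
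$\mH\preceq R\mL$. So this condition implies \eqref{eq:marina-cond}, and
Theorem~\ref{thm:marina} contains the original theorem.
\end{remark}

The coefficients in \eqref{eq:marina-cond} cannot be lowered, as the simplest
quadratic shows.

\begin{proposition}\label{prop:sharp}
Let $f_i(x)=\frac12\norm{x}^2$ and $\mL_i=\mL=\mI$ for all $i$. Let $f^\star=0$,
$x^0\ne0$, $\mD=\gamma\mI$ and $\E[\mS^\top\mS]=(1+\omega)\mI$. Then det-MARINA
satisfies \eqref{eq:goal} for all $K$ if and only if \eqref{eq:marina-cond} holds.
\end{proposition}

\section{DASHA-based variance reduction}\label{sec:dasha}

In det-DASHA, a momentum term takes over the role of the coin.
Algorithm~\ref{alg:dasha} uses the initialization of \cite[Theorem 2]{LKR}. With
it, the auxiliary vectors $h_i^k$ of that paper equal $\nabla f_i(x^k)$, so we
omit them.

\begin{algorithm}[h]
\caption{det-DASHA \cite{LKR}}\label{alg:dasha}
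\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, $\mD$, $a\in(0,1]$, $K\ge1$; set
$g_i^0=\nabla f_i(x^0)$ and $g^0=\nabla f(x^0)$
\FOR{$k=0,\dots,K-1$}
\STATE $x^{k+1}=x^k-\mD g^k$
\STATE $g_i^{k+1}=g_i^k+\mS_i^k\big(\nabla f_i(x^{k+1})-\nabla f_i(x^k)
-a\,(g_i^k-\nabla f_i(x^k))\big)$ for $i=1,\dots,n$
\STATE $g^{k+1}=\frac1n\sum_{i=1}^n g_i^{k+1}$
\ENDFOR
\STATE \textbf{Return:} $\tilde x^K=x^t$, with $t$ uniform on $\{0,\dots,K-1\}$
and independent of the sketches
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:dasha}
Let $\omega_\mD:=\lmax(\mD^{-1})\Lambda_\mD$ and $0<a\le1/(2\omega_\mD+1)$. Under
Assumptions~\ref{as:lower} and~\ref{as:lip}, the output of det-DASHA satisfies
\eqref{eq:goal} whenever
\begin{equation}\label{eq:dasha-cond}
\mD^{-1}\succeq\mL+\frac{2}{na}\,\mH .
\end{equation}
\end{theorem}

\begin{remark}
Write $\kappa(\mD):=\lmax(\mD)\lmax(\mD^{-1})$. Theorem 2 of \cite{LKR} is proved
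for $a=1/(2\omega_\mD+1)$ and
\begin{equation}\label{eq:dasha-old}
\mD^{-1}\succeq\mL+\frac{4\lmax(\mD)\,\omega_\mD(4\omega_\mD+1)}{n^2}
\sum_{i=1}^n\lmax(\mL_i)\mL_i
=\mL+\frac{4\kappa(\mD)(4\omega_\mD+1)}{n}\,\mH .
\end{equation}
For this $a$, the coefficient of $\mH$ in \eqref{eq:dasha-cond} is
$2(2\omega_\mD+1)/n$, which is smaller by a factor of at least $2\kappa(\mD)$.
Hence Theorem~\ref{thm:dasha} contains that result.
\end{remark}

\begin{remark}\label{rem:sign}
The statement of \cite[Theorem 2]{LKR} has a minus sign after $\mL$, whereas its
proof and its corollaries use \eqref{eq:dasha-old}. With the minus sign the claim
is false. Take $d=n=K=1$, $f(x)=x^2/2$, $f^\star=0$, $\mL=\mL_1=1$, $x^0=1$,
$\mD=2$, and $\mS$ uniform on $\{0,2\}$, so that $\omega_\mD=1$. The printed
condition reads $\frac12\ge1-40$, while \eqref{eq:goal} reads $1\le\frac12$.
\end{remark}

\section{Complexities of the algorithms}\label{sec:complexity}

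The two stepsize conditions have the same form, so one corollary serves both
methods.

\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{as:lower} and~\ref{as:lip} hold, and let $\beta$ satisfy
$\frac1n\sum_i\lmax(\mL_i)\mL_i\preceq\beta\mL$. For det-MARINA, put
$\alpha=\frac{1-p}{np}$. For det-DASHA, take $a=1/(2\omega_{\mL^{-1}}+1)$ and put
$\alpha=\frac{2}{na}$. If
\begin{equation*}
\mD=\frac{2\,\mL^{-1}}{1+\sqrt{1+4\alpha\beta\Lambda_{\mL^{-1}}}}
\qquad\text{and}\qquad
K\ge\frac{\Delta_0\det(\mL)^{1/d}}{\varepsilon^2}
\Big(1+\sqrt{1+4\alpha\beta\Lambda_{\mL^{-1}}}\Big),
\end{equation*}
then the left-hand side of \eqref{eq:goal} is at most $\varepsilon^2$.
\end{corollary}

For det-MARINA, this recovers the iteration bound of \cite[Corollary 3]{LKR}. For
det-DASHA, \cite[Corollary 5]{LKR} uses a matrix $\mL$ for which
$\beta=\lambda_{\min}(\mL)$ is admissible. With $\omega=\omega_{\mL^{-1}}$, the
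term $16\omega(4\omega+1)/n$ under its square root improves to
$8\omega(2\omega+1)/(n\kappa(\mL))$.

\section{Future work}\label{sec:future}

i) We have no counterpart of Proposition~\ref{prop:sharp} for det-DASHA, and we do
not know the best coefficient in \eqref{eq:dasha-cond}.
ii) The orthogonality of the clients' errors may also shorten the analysis of the
stochastic gradient variants of DASHA.
iii) That orthogonality relies on independent sketches, and it would be useful to
find a substitute for correlated ones.

\appendix

\section{Notations and basic facts}

A symbol without an iteration index is evaluated at the output index $t$, and the
superscript $+$ refers to $t+1$. Thus $x=\tilde x^K$ and $x^+=x^{t+1}$. We use
\begin{equation*}
e^k:=g^k-\nabla f(x^k),\qquad
s^k:=x^k-x^{k+1}=\mD g^k,\qquad
\delta_i^k:=\nabla f_i(x^{k+1})-\nabla f_i(x^k).
\end{equation*}
These vectors are determined before the coin and the sketches of iteration $k$ are
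drawn. Assumption~\ref{as:lip} enters through two standard estimates.

\begin{fact}\label{fact:smooth}
$f(x^+)\le f(x)-\inner{\nabla f(x)}{s}+\frac12\norm{s}_\mL^2$.
\end{fact}

\begin{proof}
By the Cauchy--Schwarz inequality $\inner{u}{v}\le\norm{u}_{\mL^{-1}}\norm{v}_\mL$,
\begin{equation*}
f(x-s)-f(x)+\inner{\nabla f(x)}{s}
=\int_0^1\inner{\nabla f(x)-\nabla f(x-rs)}{s}\,dr
\le\int_0^1 r\norm{s}_\mL^2\,dr. \qedhere
\end{equation*}
\end{proof}

\begin{fact}\label{fact:noise}
$\frac1n\sum_{i=1}^n\norm{\delta_i}_\mV^2\le\norm{s}_\mH^2$.
\end{fact}

\begin{proof}
Since $\mV\preceq\Lambda_\mD\mI\preceq\Lambda_\mD\lmax(\mL_i)\mL_i^{-1}$, we have
$\norm{\delta_i}_\mV^2\le\Lambda_\mD\lmax(\mL_i)\norm{s}_{\mL_i}^2$. Average over
$i$.
\end{proof}

All expectations below are finite. Indeed, the gradients grow at most linearly and
each sketch is independent of the vector it multiplies, so by induction the
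iterates and the estimates are square integrable. Moreover, $|f|$ grows at most
quadratically.

\section{Analysis of det-MARINA}

\subsection{Technical lemmas}

Both lemmas apply to either algorithm.

\begin{lemma}[Shift]\label{lem:shift}
Let $Z^0,\dots,Z^K$ be nonnegative, integrable and independent of $t$. Then
$\E Z\le\E Z^++\E Z^0/K$.
\end{lemma}

\begin{proof}
$\E Z-\E Z^+=\frac1K\sum_{k=0}^{K-1}(\E Z^k-\E Z^{k+1})=\frac1K(\E Z^0-\E Z^K)$.
\end{proof}

\begin{lemma}[Relative error]\label{lem:relative}
If $\E\norm{e}_\mD^2\le\E\norm{s}^2_{\mD^{-1}-\mL}$, then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
Expand the square $\norm{e}_\mD^2=\norm{\mD^{-1}s-\nabla f(x)}_\mD^2$ and use
Fact~\ref{fact:smooth}:
\begin{equation}\label{eq:descent}
\begin{aligned}
\norm{\nabla f(x)}_\mD^2
&=2\inner{\nabla f(x)}{s}+\norm{e}_\mD^2-\norm{s}_{\mD^{-1}}^2\\
&\le2\big(f(x)-f(x^+)\big)+\norm{e}_\mD^2-\norm{s}_{\mD^{-1}-\mL}^2 .
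\end{aligned}
\end{equation}
Take expectations. The hypothesis and Lemma~\ref{lem:shift} for
$Z^k=f(x^k)-f^\star$ give $\E\norm{\nabla f(x)}_\mD^2\le2\Delta_0/K$. Divide by
$\det(\mD)^{1/d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:marina}}

Subtracting $\nabla f(x^+)=\nabla f(x)+\frac1n\sum_i\delta_i$ from the update of
$g$ gives
\begin{equation*}
e^+=(1-c)\Big(e+\frac1n\sum_{i=1}^n(\mS_i-\mI)\delta_i\Big).
\end{equation*}
Condition on $t$ and on everything drawn before iteration $t$. Then $e$ and the
$\delta_i$ are fixed, while $c,\mS_1,\dots,\mS_n$ are independent and have their
original laws. By \eqref{eq:sketch}, all cross terms in the square of the bracket
have mean zero. Since $e^0=0$, Lemma~\ref{lem:shift} yields
\begin{equation}\label{eq:marina-error}
\E\norm{e}_\mD^2\le\E\norm{e^+}_\mD^2
=(1-p)\Big(\E\norm{e}_\mD^2+\frac1{n^2}\sum_{i=1}^n\E\norm{\delta_i}_\mV^2\Big).
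\end{equation}
Solve for $\E\norm{e}_\mD^2$, then apply Fact~\ref{fact:noise} and
\eqref{eq:marina-cond}:
\begin{equation*}
\E\norm{e}_\mD^2\le\frac{1-p}{np}\,\E\norm{s}_\mH^2\le\E\norm{s}_{\mD^{-1}-\mL}^2 .
\end{equation*}
Lemma~\ref{lem:relative} gives \eqref{eq:goal}. \qed

\section{Analysis of det-DASHA}

\subsection{Proof of Theorem~\ref{thm:dasha}}

Let $e_i^k:=g_i^k-\nabla f_i(x^k)$, so that $e_i^0=0$ and
$e^k=\frac1n\sum_ie_i^k$. The update of $g_i$ becomes
\begin{equation*}
e_i^{k+1}=(1-a)e_i^k+(\mS_i^k-\mI)(\delta_i^k-ae_i^k).
\end{equation*}
Given the sketches of the earlier iterations, the first term is fixed, and the
second terms are centered and independent across clients. By \eqref{eq:sketch},
\begin{equation}\label{eq:cov}
\E\inner{e_i^{k+1}}{\mD e_j^{k+1}}
=(1-a)^2\,\E\inner{e_i^k}{\mD e_j^k}
+\bm 1_{\{i=j\}}\,\E\norm{\delta_i^k-ae_i^k}_\mV^2 .
\end{equation}
For $i\ne j$, this quantity starts at zero and therefore stays at zero. Hence
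\begin{equation}\label{eq:pythagoras}
\E\norm{e}_\mD^2=\frac1{n^2}\sum_{i=1}^n\E\norm{e_i}_\mD^2 ,
\end{equation}
and it is enough to study one client.

Since $\mV\preceq\Lambda_\mD\mI\preceq\omega_\mD\mD$, we have
$\norm{\delta_i-ae_i}_\mV^2\le2\norm{\delta_i}_\mV^2+2a^2\omega_\mD\norm{e_i}_\mD^2$.
The condition on $a$ gives $(1-a)^2+2a^2\omega_\mD\le1-a$. So
Lemma~\ref{lem:shift} and \eqref{eq:cov} with $i=j$, averaged over $k$, yield
\begin{equation*}
\E\norm{e_i}_\mD^2\le\E\norm{e_i^+}_\mD^2
\le(1-a)\,\E\norm{e_i}_\mD^2+2\,\E\norm{\delta_i}_\mV^2 .
\end{equation*}
Thus $\E\norm{e_i}_\mD^2\le\frac2a\E\norm{\delta_i}_\mV^2$. By
\eqref{eq:pythagoras}, Fact~\ref{fact:noise} and \eqref{eq:dasha-cond},
\begin{equation*}
\E\norm{e}_\mD^2\le\frac{2}{na}\,\E\norm{s}_\mH^2\le\E\norm{s}_{\mD^{-1}-\mL}^2 .
\end{equation*}
Lemma~\ref{lem:relative} gives \eqref{eq:goal}. \qed

\section{Proofs of the remaining statements}

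\subsection{Proof of Proposition~\ref{prop:sharp}}

Sufficiency is Theorem~\ref{thm:marina}. For necessity, note that
$\mV=\mH=\gamma\omega\mI$, so \eqref{eq:marina-cond} says that
\begin{equation*}
\eta:=1+\frac{(1-p)\gamma\omega}{np}-\frac1\gamma\le0 .
\end{equation*}
In this example Facts~\ref{fact:smooth} and~\ref{fact:noise} are equalities. If we
keep the term $\E Z^K$ from the proof of Lemma~\ref{lem:shift}, then
\eqref{eq:descent} and \eqref{eq:marina-error} combine into the identity
\begin{equation*}
\gamma\sum_{k=0}^{K-1}\E\norm{x^k}^2
=2\Delta_0-\E\norm{x^K}^2-\frac{\gamma}{p}\,\E\norm{e^K}^2
+\eta\sum_{k=0}^{K-1}\E\norm{s^k}^2 .
\end{equation*}
Suppose that \eqref{eq:goal} holds for all $K$, that is, the left-hand side never
exceeds $2\Delta_0$. Then $x^K\to0$ in mean square, and so does
$e^K=(x^K-x^{K+1})/\gamma-x^K$. If $\eta>0$, the lower limit of the right-hand
side is at least $2\Delta_0+\eta\norm{s^0}^2$. This exceeds $2\Delta_0$ because
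$s^0=\gamma x^0\ne0$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}

For $\mD=\gamma\mL^{-1}$ we have $\Lambda_\mD=\gamma\Lambda_{\mL^{-1}}$,
$\omega_\mD=\omega_{\mL^{-1}}$ and $\mH\preceq\gamma\beta\Lambda_{\mL^{-1}}\mL$.
The stepsize condition of the relevant theorem therefore holds if
$\gamma+\alpha\beta\Lambda_{\mL^{-1}}\gamma^2\le1$, and the stated $\mD$ gives
equality. Substituting $\det(\mD)^{1/d}=\gamma\det(\mL)^{-1/d}$ into
\eqref{eq:goal} gives the bound on $K$. \qed

\end{document}
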